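# Learning Similarities from Data-Dependent Pairs with Tight Generalization Guarantees

Claude

*Autonomous unpublished manuscript*

> **Abstract.** The generalization bound that Bellet (2012) gives for the similarity learning method GESL grows like $1/\alpha$, where $\alpha$ is the fraction of the sample paired with each example. It also fails when the pairs are chosen by a neighbor search, as we show by an example. In this paper, we analyze GESL under any pairing that ranks candidate landmarks by a score. For a $k$-Lipschitz convex loss of range $B$, regularization parameter $\beta$ and sample size $n$, the empirical risk is within $O\big(B\sqrt{\ln(1/\delta)/n}+k^2\ln(1/\delta)/(\beta n)\big)$ of the risk of a new example paired by the same rule. This bound does not involve $\alpha$, the dimension or the geometry of the data. It holds even with one landmark per example, where uniform stability gives nothing. We also derive a bound for the population risk and an $O(1/n)$ excess risk bound. At fixed confidence, all three are tight up to constants.

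## 1 Introduction

Metric learning methods are seldom trained on all pairs of examples. LMNN (Weinberger and Saul, 2009) links each example to a few nearest neighbors of its class. GESL (Bellet et al., 2012) links each of the $n$ examples to $n_{\mathcal L}=\alpha n$ *landmarks*, and does best when they are selected with the Levenshtein distance. The main theorem on GESL (Bellet, 2012, Section 5.5.1) bounds the gap between true and empirical risk, with probability $1-\delta$, by a quantity of order

$$\frac{B+\Lambda}{\alpha}\sqrt{\frac pn},\qquad\text{where }\Lambda=\frac{k^2}{\beta}.\tag{1}$$

Here $k$ and $B$ are the Lipschitz constant and the range of the loss, $\beta$ is the regularization parameter, and $p$ is of order $\ln(1/\delta)$. The proof uses uniform stability (Bousquet and Elisseeff, 2002; Jin et al., 2009).

The theory has since advanced in two directions. For pairwise losses, sharper bounds are known when all pairs are used (Cao et al., 2016; Lei et al., 2020), or when pairs are subsampled to approximate the all-pairs risk (Clémençon et al., 2016; Davy et al., 2026). For $\gamma$-uniformly stable algorithms, the bounds of Feldman and Vondrák (2019) and Bousquet et al. (2020) were brought to the optimal order $\gamma p+B\sqrt{p/n}$ by Nguyen-Cung and Nguyen (2026a,b).

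Two difficulties remain when the pairs depend on the data. First, the selected pairs are not typical pairs, and we will see that (1) is then false for the all-pairs risk. Second, one example can be a landmark of all the others. For instance, binary strings of a given length with a single 1 are at Levenshtein distance 2 from each other and at distance 1 from the all-zero string. Any example might be such a hub, so worst-case sensitivities are of order $(B+\Lambda)/n_{\mathcal L}$. Even for the appropriate risk, the optimal uniform stability inequality then yields only

$$B\sqrt{\frac pn}+\frac{(B+\Lambda)\,p}{n_{\mathcal L}},\tag{2}$$

which does not vanish when the number of landmarks is fixed.

Our main contribution (Theorem 2) replaces (1) and (2) by

$$B\sqrt{\frac pn}+\frac{\Lambda p}{n}\qquad\text{for every }n_{\mathcal L}\ge1.$$

It applies to the risk of a new example paired with landmarks from the sample. When the landmarks are redrawn as well, the rate is $B\sqrt{p/n_{\mathcal L}}+\Lambda p/n_{\mathcal L}$ (Theorem 3). For pairings that ignore the data, this second risk is exactly the one in (1), whose two terms we therefore reduce by factors $\sqrt\alpha$ and $\sqrt{p/n}$. We also prove an excess risk bound of order $\Lambda p/n$ (Theorem 4). To our knowledge, these are the first tight high-probability bounds for a metric learned from neighbor-selected pairs.

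Our proofs use several earlier ideas. Nguyen-Cung and Nguyen (2026a) bound the mean of a product by counting the fixed points of a random map. We extend this to sample-dependent weights, in the spirit of Talagrand (1995). The deletion property of local rules and their comparison with hold-out estimates go back to Rogers and Wagner (1978) and Devroye and Wagner (1979). Those works concern a fixed metric, as do the dimension-free bounds of Bax et al. (2014).

The paper is organized as follows. Section 2 describes the pairings and the risks attached to them. Section 3 contains the upper and lower bounds, and Section 4 concludes. Auxiliary proofs are in the appendix.

## 2 Learning from Ranked Pairs

### 2.1 Pairing Strategies

Let $\mathcal T=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$, be drawn i.i.d. from a distribution $P$ on $\mathcal Z$. We write $\mathbb E_z$ and $\Pr_z$ for integration over a fresh $z\sim P$, and $[c]_+=\max(0,c)$. A *weight* is a nonnegative function $v$ on indices, and $v(D)=\sum_{j\in D}v(j)$. All functions are assumed measurable and all risks finite.

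**Definition 1 (Ranking pairing).** Let $n_{\mathcal L}=qL$ with integers $q\ge1$ and $1\le L\le n-1$. A ranking pairing is given by scores $s^r_{ij}:\mathcal Z^2\to\mathbb R$, for $r\in[q]$ and $i\ne j$, chosen before the sample is seen. For $z\in\mathcal Z$, the list $N_i^r(z)$ consists of the $L$ indices $j\neq i$ with the smallest $s^r_{ij}(z,z_j)$, ties going to the smaller index. The training pairs are the $(z_i,z_j)$ with $j\in N_i^r(z_i)$, counted with multiplicity over $r$. The pairing is *fixed* if every score is a constant function.

Both strategies of Bellet (2012) have this form with $q=2$.

1. *Levenshtein pairing* takes the nearest examples of the same class and the farthest of the other class. With $\bar d=d_{lev}/(1+d_{lev})$, the scores are $\bar d+\mathbf 1[y\ne y']$ and $-\bar d+\mathbf 1[y=y']$.
2. *Random pairing* within classes replaces $\bar d$ by independent uniform variables $U_{ij}\in[0,1)$. Our results hold conditionally on them.

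Plain nearest neighbors are covered with $q=1$. So is any choice of $n_{\mathcal L}$ other examples that ignores the data.

### 2.2 General Formulation

Let $\mathcal C$ be a nonempty closed convex set of matrices, with the Frobenius norm $\|\cdot\|$. Let $\ell(C,z,z')$ be convex and $k$-Lipschitz in $C\in\mathcal C$, and let $\hat\mu_{\mathcal T}$ be the uniform distribution on the $nn_{\mathcal L}$ training pairs. For $\beta>0$, GESL returns the minimizer $C_{\mathcal T}$ over $\mathcal C$ of

$$F_{\mathcal T}(C)=R_{\mathcal T}(C)+\beta\|C\|^2,\qquad R_{\mathcal T}(C)=\int\ell(C,\cdot,\cdot)\,d\hat\mu_{\mathcal T}.$$

A function has *range $B$* if any two of its values differ by at most $B$. The loss has range $B$ if $\ell(C_{\mathcal T},\cdot,\cdot)$ does for every $\mathcal T$. The $(\sigma,m)$-admissibility assumed by Bellet (2012) gives this with $B=2\sigma+m$.

### 2.3 Which Risk Is Being Estimated?

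Bound (1) concerns $R(C)=\mathbb E_{z,z'}[\ell(C,z,z')]$. Its proof exchanges a landmark with an independent point (Bellet, 2012, Appendix B.1.2). This step is not valid if the landmark was selected by looking at the data, and the conclusion itself can then fail.

To see this, recall the hinge loss version $\mathrm{GESL}_{HL}$. There $C$ is a matrix of nonnegative edit costs, and $e_C(x,x')$ is the cost under $C$ of the Levenshtein script from $x$ to $x'$. The loss $\ell_{HL}$ is $[B_1-e_C]_+$ if $y\neq y'$ and $[e_C-B_2]_+$ if $y=y'$, where $B_1-B_2=\eta_\gamma$.

**Proposition 1.** *Run $\mathrm{GESL}_{HL}$ with Levenshtein pairing, $\alpha=1/4$, $\beta=1/64$ and $\eta_\gamma=1$. There is a distribution on three strings for which $R(C_{\mathcal T})-R_{\mathcal T}(C_{\mathcal T})\ge1/32$ with probability tending to 1 as $n\to\infty$ through multiples of 8.*

*Proof.* See Appendix A.1. ∎

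The true risk must therefore take the pairing into account. There are two natural ways to do so.

**Definition 2 (Landmark and population risks).** Draw $i\in[n]$ and $r\in[q]$ uniformly, draw $z\sim P$, and draw $j$ uniformly from $N_i^r(z)$. Let $\mu_{\mathcal T}$ be the law of $(z,z_j)$ given $\mathcal T$. The *landmark risk* and the *population risk* of a matrix $C$ are

$$R^{land}_{\mathcal T}(C)=\int\ell(C,\cdot,\cdot)\,d\mu_{\mathcal T},\qquad \bar R(C)=\mathbb E_{\mathcal T}\big[R^{land}_{\mathcal T}(C)\big]=\mathbb E_{\mathcal T}\big[R_{\mathcal T}(C)\big].$$

The landmark risk is the expected loss of a new example that takes the place of a random training example. In the population risk, the landmarks are new as well. For a fixed pairing, $\bar R=R$.

## 3 Theoretical Analysis

We bound the landmark risk in Section 3.1, the population risk in Section 3.2 and the excess risk in Section 3.3. Section 3.4 treats the hinge loss and Section 3.5 discusses tightness.

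### 3.1 Generalization Bound for General Loss Functions

Although one example may have a large influence, the total influence of a sample is bounded. We first make this precise (Theorem 1). We then state two lemmas that turn it into a generalization bound (Theorem 2).

**Definition 3 (Weighted stability).** A family of functions $h_{\mathcal T}:\mathcal Z^2\to\mathbb R$ has *weighted stability* $\Gamma>0$ if there are weights $v_{\mathcal T}$ with $v_{\mathcal T}([n])\le\Gamma$ such that, whenever $\mathcal T$ and $\mathcal T'$ agree outside $D\subseteq[n]$,

$$\|h_{\mathcal T}-h_{\mathcal T'}\|_\infty\le v_{\mathcal T}(D)+v_{\mathcal T'}(D).$$

Let $d_j$ be the number of lists $N_i^r(z_i)$ that contain $j$, and let $d_j^*=\sum_{i,r}\Pr_z[j\in N_i^r(z)]$. The weights

$$w_{\mathcal T}(j)=\frac1{2n}+\frac{d_j}{nn_{\mathcal L}},\qquad w^*_{\mathcal T}(j)=\frac{d^*_j}{nn_{\mathcal L}}$$

have totals $3/2$ and $1$. For later use, let $C^*_{\mathcal T}$ minimize $F^{land}_{\mathcal T}(C)=R^{land}_{\mathcal T}(C)+\beta\|C\|^2$ over $\mathcal C$.

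**Theorem 1 (Weighted stability of GESL).** *If $\mathcal T$ and $\mathcal T'$ agree outside $D$, then*

$$\|C_{\mathcal T}-C_{\mathcal T'}\|\le\frac k\beta\big(w_{\mathcal T}(D)+w_{\mathcal T'}(D)\big),\qquad \|C^*_{\mathcal T}-C^*_{\mathcal T'}\|\le\frac k\beta\big(w^*_{\mathcal T}(D)+w^*_{\mathcal T'}(D)\big).$$

*In particular, $\ell(C_{\mathcal T},\cdot,\cdot)$ has weighted stability $3\Lambda/2$, with $v_{\mathcal T}=\Lambda w_{\mathcal T}$.*

*Proof.* Fix $i$, $r$ and $z$, and let $N$ and $N'$ be the corresponding lists in the two samples. The sets $N\setminus D$ and $N'\setminus D$ are initial segments of the same ordering of $[n]\setminus(D\cup\{i\})$, so one contains the other. The two lists of examples can thus be matched with at most $|N\cap D|+|N'\cap D|$ mismatches.

Averaging over $i,r,z$ shows that $\mu_{\mathcal T}$ and $\mu_{\mathcal T'}$ are within total variation distance $w^*_{\mathcal T}(D)+w^*_{\mathcal T'}(D)$. For $\hat\mu_{\mathcal T}$ and $\hat\mu_{\mathcal T'}$, take $z=z_i$ when $i\notin D$, and count all $n_{\mathcal L}$ pairs of each $i\in D$ as mismatched. This gives distance at most $w_{\mathcal T}(D)+w_{\mathcal T'}(D)$.

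Now let $C$ and $C'$ minimize the regularized risks under two distributions $\mu$ and $\mu'$ at total variation distance $\epsilon$. Adding the two strong convexity inequalities gives

$$2\beta\|C-C'\|^2\le\int\big(\ell(C',\cdot,\cdot)-\ell(C,\cdot,\cdot)\big)\,d(\mu-\mu')\le2\epsilon k\|C-C'\|.\qquad∎$$

The first lemma concerns likelihood ratios. A product of densities chosen in advance has mean 1. This remains nearly true when the densities are fitted to the sample in a stable way.

**Lemma 1.** *Let $H$ be finite. For $S\in\mathcal Z^H$ and $i\in H$, let $u_i(\cdot;S)>0$ satisfy $\mathbb E_z[u_i(z;S)]=1$, and let $b_S$ be a weight on $H$. Suppose that whenever $S$ and $S'$ agree outside $D$,*

$$|\ln u_i(z;S)-\ln u_i(z;S')|\le b_S(D)+b_{S'}(D)\qquad\text{for all }i,z.$$

*Then, for $S=(z_i)_{i\in H}$ drawn i.i.d. from $P$,*

$$\mathbb E\Big[[1-4b_S(H)]_+\prod_{i\in H}u_i(z_i;S)\Big]\le1.$$

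*Proof.* See Appendix A.2. ∎

The second lemma involves no data. It compares a leave-one-out sum with a product over a random hold-out set.

**Lemma 2.** *Let $G_{i,H}\in[-1,1]$ be given for $i\in H\subseteq[n]$, and put $G_i=G_{i,\{i\}}$. Suppose that*

$$|G_{i,H}-G_i|\le\sum_{j\in H\setminus\{i\}}a_{ij},\qquad\text{where }a_{ij}\ge0\text{ and }\sum_ja_{ij}\le2.$$

*Let $0<\rho\le1$, and let $b$ be a weight with $12\rho\,b([n])\le1$. If $H$ contains each index independently with probability $\rho$, then*

$$\mathbb E_H\Big[[1-4b(H)]_+\prod_{i\in H}\Big(1+\frac{G_{i,H}}2\Big)\Big]\ge\frac12\exp\Big(\frac\rho2\sum_{i=1}^nG_i-10n\rho^2\Big).$$

*Proof.* See Appendix A.3. ∎

Together, they give our main result.

**Theorem 2 (Generalization bound for the landmark risk).** *Consider any ranking pairing and any $\delta\in(0,1)$, and let $p=\ln(4/\delta)$. If $h_{\mathcal T}$ has range $B$ and weighted stability $\Gamma$, then with probability at least $1-\delta$,*

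$$\Big|\int h_{\mathcal T}\,d(\mu_{\mathcal T}-\hat\mu_{\mathcal T})\Big|\le13B\sqrt{\frac pn}+\frac{48\,\Gamma p}{n}.\tag{3}$$

*In particular, for GESL with a loss of range $B$, with probability at least $1-\delta$,*

$$\big|R^{land}_{\mathcal T}(C_{\mathcal T})-R_{\mathcal T}(C_{\mathcal T})\big|\le13B\sqrt{\frac{\ln(4/\delta)}n}+\frac{72\,k^2\ln(4/\delta)}{\beta n}.$$

*Proof.* The left side of (3) is at most $B$, so we may assume $p\le n$. Fix a sign $\varsigma\in\{-1,1\}$, and put

$$\rho=\min\Big\{\sqrt{\frac p{10n}},\ \frac B{24\Gamma}\Big\},\qquad b_{\mathcal T}=\frac{2v_{\mathcal T}}B.$$

For $i\in H\subseteq[n]$ and $z\in\mathcal Z$, form the $q$ lists of $z$ at position $i$ using only indices outside $H$. If fewer than $L$ indices are available, fill the empty slots with $z$ itself. Let $f_i(z,H)$ be the average of $h_{\mathcal T}(z,\cdot)$ over these $n_{\mathcal L}$ landmarks. The function $h_{\mathcal T}$ is still the one learned from the whole sample. Define

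$$g_i(z,H)=\frac\varsigma B\big(f_i(z,H)-\mathbb E_{z'}[f_i(z',H)]\big)\in[-1,1],$$

$$\Psi(\mathcal T,H)=[1-4b_{\mathcal T}(H)]_+\prod_{i\in H}\Big(1+\frac{g_i(z_i,H)}2\Big).$$

First, fix $H$ and the examples outside $H$. The lists above do not depend on $S=(z_i)_{i\in H}$, so the function $g_i(\cdot,H)$ depends on $S$ only through $h_{\mathcal T}$. Changing $S$ on $D\subseteq H$ therefore moves it by at most $b_{\mathcal T}(D)+b_{\mathcal T'}(D)$. The map $t\mapsto\ln(1+t/2)$ is 1-Lipschitz on $[-1,1]$, so Lemma 1 applies to $u_i=1+g_i(\cdot,H)/2$. Hence

$$\mathbb E_{\mathcal T}[\Psi(\mathcal T,H)]\le1\qquad\text{for every }H.\tag{4}$$

Second, fix $\mathcal T$. Removing the indices of $H$ leaves every other landmark in its list, so

$$|f_i(z,H)-f_i(z,\{i\})|\le\frac B{n_{\mathcal L}}\sum_r|N_i^r(z)\cap H|.$$

The numbers $G_{i,H}=g_i(z_i,H)$ thus satisfy the hypothesis of Lemma 2 with

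$$a_{ij}=\frac1{n_{\mathcal L}}\sum_r\Big(\mathbf 1[j\in N_i^r(z_i)]+\Pr_z[j\in N_i^r(z)]\Big),\qquad\sum_ja_{ij}=2.$$

Also, $12\rho\,b_{\mathcal T}([n])\le24\rho\Gamma/B\le1$. We apply Lemma 2, take the expectation over $\mathcal T$ and use (4) to get

$$\mathbb E_{\mathcal T}\Big[\exp\Big(\frac\rho2\sum_iG_i\Big)\Big]\le2e^{10n\rho^2}.$$

Finally, $\sum_iG_i=\frac{\varsigma n}B\int h_{\mathcal T}\,d(\hat\mu_{\mathcal T}-\mu_{\mathcal T})$. By Markov's inequality, with probability at least $1-2e^{-p}$,

$$\varsigma\int h_{\mathcal T}\,d(\hat\mu_{\mathcal T}-\mu_{\mathcal T})\le2B\Big(\frac p{n\rho}+10\rho\Big)\le4B\sqrt{\frac{10p}n}+\frac{48\Gamma p}n.$$

Since $4\sqrt{10}<13$, a union bound over $\varsigma$ proves (3). The claim for GESL follows from Theorem 1. ∎

### 3.2 Generalization Bound for the Population Risk

We now account for the randomness of the landmarks. Define the *effective sample size* by $\nu=n_{\mathcal L}/q$ for a general ranking pairing, and by $\nu=nn_{\mathcal L}/\max_jd_j$ for a fixed pairing. In both cases $n_{\mathcal L}/q\le\nu\le n$.

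**Theorem 3 (Generalization bound for the population risk).** *For GESL with any ranking pairing and a loss of range $B$, with probability at least $1-\delta$,*

$$\big|\bar R(C_{\mathcal T})-R_{\mathcal T}(C_{\mathcal T})\big|\le18B\sqrt{\frac{\ln(10/\delta)}\nu}+\frac{96\,k^2\ln(10/\delta)}{\beta\nu}.$$

*For a fixed pairing, this is a bound on $|R(C_{\mathcal T})-R_{\mathcal T}(C_{\mathcal T})|$.*

*Proof.* Let $p=\ln(10/\delta)$. We may assume $p\le\nu$. We will use twice the fact that

$$\ln\mathbb E[e^{\lambda X}]\le(\lambda+\lambda^2)\,\mathbb E[X]\qquad\text{for }X\in[0,1]\text{ and }|\lambda|\le1.\tag{5}$$

*Step 1: replacing ranks by cutoffs.* Fix $i,r,z$, and order the couples $(j,z')$ with $j\ne i$ lexicographically by their keys $(s^r_{ij}(z,z'),j)$. Let $\chi^r_{ij}(z,z')$ equal 1 below a cutoff key, 0 above it, and a constant $\theta\in[0,1]$ at it. Taking a quantile, we choose the cutoff and $\theta$ so that

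$$\sum_{j\ne i}\mathbb E_{z'}[\chi^r_{ij}(z,z')]=L.$$

If $L=n-1$, we take $\chi\equiv1$. These functions do not depend on the sample.

The $n-1$ keys of a sample are distinct. In increasing order of keys, the values $\chi^r_{ij}(z,z_j)$ are ones, then at most one $\theta$, then zeros. The indicator of $N_i^r(z)$ is $L$ ones followed by zeros. One of these sequences dominates the other, so

$$\sum_{j\ne i}\big|\mathbf 1[j\in N_i^r(z)]-\chi^r_{ij}(z,z_j)\big|=|Y_i^r(z)|,\qquad Y_i^r(z)=\sum_{j\ne i}\chi^r_{ij}(z,z_j)-L.\tag{6}$$

Put $V=\frac1{nn_{\mathcal L}}\sum_{i,r}\mathbb E_z|Y_i^r(z)|$. For a fixed pairing, $\chi$ is the indicator of the list and $V=0$. Otherwise $\nu=L$. Each $Y_i^r(z)$ is a centered sum of independent $[0,1]$-valued variables with total mean $L$, so its variance is at most $L$. By (5) and Jensen's inequality, $\mathbb E[e^{\lambda LV}]\le2e^{\lambda^2L}$ for $\lambda=\sqrt{p/L}$. In both cases,

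$$\mathbb E[V]\le1/\sqrt\nu,\qquad\Pr\big[V>2\sqrt{p/\nu}\big]\le2e^{-p}.\tag{7}$$

*Step 2: a sum over landmarks.* Let $h_{\mathcal T}=\ell(C_{\mathcal T},\cdot,\cdot)-\inf\ell(C_{\mathcal T},\cdot,\cdot)$, which takes values in $[0,B]$. Define

$$\varphi_j(z';\mathcal T)=\frac\nu{Bnn_{\mathcal L}}\sum_r\sum_{i\ne j}\mathbb E_z\big[\chi^r_{ij}(z,z')\,h_{\mathcal T}(z,z')\big].$$

By the choice of $\nu$, this integrates $h_{\mathcal T}/B$ against a measure of mass at most 1 that does not depend on $\mathcal T$. Thus $\varphi_j\in[0,1]$. Moreover, the means $\bar\varphi_j=\mathbb E_{z'}[\varphi_j(z';\mathcal T)]$ satisfy $\sum_j\bar\varphi_j\le\nu$. By (6),

$$\Big|\int h_{\mathcal T}\,d\mu_{\mathcal T}-\frac B\nu\sum_j\varphi_j(z_j;\mathcal T)\Big|\le BV.$$

The same inequality holds if we keep $h_{\mathcal T}$ and take the landmarks from an independent sample. Averaging over that sample and subtracting gives

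$$\big|R^{land}_{\mathcal T}(C_{\mathcal T})-\bar R(C_{\mathcal T})\big|\le\frac B\nu|Q|+BV+B\,\mathbb E[V],\qquad Q=\sum_j\big(\varphi_j(z_j;\mathcal T)-\bar\varphi_j\big).\tag{8}$$

*Step 3: bounding $Q$.* Let $\lambda=\min\{\sqrt{p/\nu},\,B/(24\Lambda)\}$ and $\varsigma\in\{-1,1\}$, and set

$$u_j(z';\mathcal T)=\frac{e^{\varsigma\lambda\varphi_j(z';\mathcal T)}}{\mathbb E_z\big[e^{\varsigma\lambda\varphi_j(z;\mathcal T)}\big]}.$$

Suppose that $\mathcal T$ and $\mathcal T'$ agree outside $D$, and let $\Delta=\Lambda(w_{\mathcal T}(D)+w_{\mathcal T'}(D))$. By Theorem 1, the two losses differ by at most $\Delta$, and so do their infima. Hence $h_{\mathcal T}-h_{\mathcal T'}$ takes values in an interval $I$ of length $2\Delta$ that contains 0. The change in $\varphi_j$ then lies in $I/B$, and $\ln u_j$ changes by at most $2\lambda\Delta/B$.

Lemma 1 therefore applies with $H=[n]$ and $b_{\mathcal T}=2\lambda\Lambda w_{\mathcal T}/B$. Since $4b_{\mathcal T}([n])\le1/2$, it gives $\mathbb E[\prod_ju_j(z_j;\mathcal T)]\le2$. By (5), this product is at least $e^{\varsigma\lambda Q-\lambda^2\nu}$. So with probability at least $1-4e^{-p}$,

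$$\frac B\nu|Q|\le\frac{Bp}{\lambda\nu}+B\lambda\le2B\sqrt{\frac p\nu}+\frac{24\Lambda p}\nu.$$

We combine this with (7), (8) and Theorem 2 at failure probability $4e^{-p}$. The total failure probability is $10e^{-p}=\delta$. As $\nu\le n$ and $p\ge1$, the constants add up to $13+2+2+1=18$ and $72+24=96$. ∎

### 3.3 A Fast Rate for the Excess Risk

For i.i.d. data, strongly convex risk minimization has excess risk $O(\Lambda/n)$ in expectation (Shalev-Shwartz et al., 2009). The high-probability rate $\Lambda p/n$ was obtained up to a factor $\ln n$ by Klochkov and Zhivotovskiy (2021), and without it by Nguyen-Cung and Nguyen (2026b). We show that it persists under every ranking pairing. The argument is the usual localization by convexity, except that the center $C^*_{\mathcal T}$ is now random.

**Theorem 4 (Excess risk).** *For GESL with any ranking pairing, and with no assumption on the range of the loss, with probability at least $1-\delta$,*

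$$F^{land}_{\mathcal T}(C_{\mathcal T})-\min_{C\in\mathcal C}F^{land}_{\mathcal T}(C)\le\frac{1074\,k^2\ln(4/\delta)}{\beta n}.$$

*Proof.* Let $p=\ln(4/\delta)$ and $t=33(k/\beta)\sqrt{p/n}$. Let $\Pi$ be the projection onto the ball of radius $t$ around 0, and put

$$C^\circ_{\mathcal T}=C^*_{\mathcal T}+\Pi(C_{\mathcal T}-C^*_{\mathcal T}),\qquad h_{\mathcal T}=\ell(C^\circ_{\mathcal T},\cdot,\cdot)-\ell(C^*_{\mathcal T},\cdot,\cdot).$$

The matrix $C^\circ_{\mathcal T}$ lies on the segment from $C^*_{\mathcal T}$ to $C_{\mathcal T}$. It thus belongs to $\mathcal C$, and $F_{\mathcal T}(C^\circ_{\mathcal T})\le F_{\mathcal T}(C^*_{\mathcal T})$ by convexity. The function $h_{\mathcal T}$ has range $2kt$. Since $\Pi$ is 1-Lipschitz,

$$\|h_{\mathcal T}-h_{\mathcal T'}\|_\infty\le k\|C_{\mathcal T}-C_{\mathcal T'}\|+3k\|C^*_{\mathcal T}-C^*_{\mathcal T'}\|.$$

By Theorem 1, $h_{\mathcal T}$ has weighted stability $9\Lambda/2$. Strong convexity and (3) give, with probability at least $1-\delta$,

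$$\begin{aligned}\beta\|C^\circ_{\mathcal T}-C^*_{\mathcal T}\|^2&\le F^{land}_{\mathcal T}(C^\circ_{\mathcal T})-F^{land}_{\mathcal T}(C^*_{\mathcal T})\le\int h_{\mathcal T}\,d(\mu_{\mathcal T}-\hat\mu_{\mathcal T})\\&\le26kt\sqrt{\frac pn}+\frac{216\Lambda p}n=\frac{1074\Lambda p}n.\end{aligned}$$

The right side is less than $\beta t^2=1089\Lambda p/n$. The projection is therefore inactive, so $C^\circ_{\mathcal T}=C_{\mathcal T}$ and the claim follows. ∎

### 3.4 Generalization Bound for the Hinge Loss

We now specialize to $\ell_{HL}$, with fixed thresholds $B_1>B_2\ge0$ and strings of length at most $W$.

**Corollary 1.** *Theorems 2, 3 and 4 hold for $\mathrm{GESL}_{HL}$ with $k=W$ and $B=\max\{B_1,\,W\sqrt{B_1/\beta}\}$.*

*Proof.* A Levenshtein script has at most $W$ operations, so $e_C$ is linear and $W$-Lipschitz in $C$. As in Bellet (2012), comparison with the zero matrix gives $\beta\|C_{\mathcal T}\|^2\le B_1$. Hence $0\le e_{C_{\mathcal T}}\le W\sqrt{B_1/\beta}$, and the loss lies in $[0,B]$. ∎

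For fixed $B_1$ and $\delta$, the bound of Theorem 2 vanishes as soon as $\beta n/W^2\to\infty$. Bound (1) requires $\alpha\beta\sqrt n/W^2\to\infty$.

Both of our risks control a classifier. Let $K_C=2e^{-e_C}-1$, and take $B_1=-\ln\frac{1-\gamma}2$ and $B_2=-\ln\frac{1+\gamma}2$ for a margin $\gamma\in(0,1)$. Then $\gamma-yy'K_C\le2\ell_{HL}$. For a fixed pairing, Theorem 3 can replace (1) in Bellet's guarantee of $(\epsilon,\gamma,\tau)$-goodness.

If instead the scores only ignore the label of their first argument, we can classify $x$ by the sign of $\sum_jy_jK_C(x,x_j)$. The sum runs over the landmarks of $x$ at a uniformly random position $i$. An error forces the average loss over these landmarks to be at least $\gamma/2$. The error probability is therefore at most $2R^{land}_{\mathcal T}(C)/\gamma$.

### 3.5 Discussion

The number of landmarks appears in Theorem 3 but not in Theorem 2. The next result shows that this difference is real.

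**Proposition 2.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $n>n_{\mathcal L}\ge1$, $k,\beta,B>0$, $0<\delta\le\delta_0$ and $p=\ln(1/\delta)$. Each inequality below holds with probability at least $\delta$ in some problem with $q=1$ that meets the assumptions of the corresponding theorem:*

1. $R^{land}_{\mathcal T}(C_{\mathcal T})-R_{\mathcal T}(C_{\mathcal T})\ge c\min\{B,\ B\sqrt{p/n}+\Lambda/n\}$;
2. $\bar R(C_{\mathcal T})-R_{\mathcal T}(C_{\mathcal T})\ge c\min\{B,\ B\sqrt{p/n_{\mathcal L}}+\Lambda/n_{\mathcal L}\}$;
3. $F^{land}_{\mathcal T}(C_{\mathcal T})-\min F^{land}_{\mathcal T}\ge c\,\Lambda\min\{1,\ p/n\}$.

*Proof.* See Appendix A.4. ∎

Theorem 4 is thus optimal in all parameters for $p\le n$. Theorems 2 and 3, capped by the trivial bound $B$, are optimal at fixed confidence, with $q$ bounded in the case of Theorem 3. They are also optimal in $\delta$ whenever their first term dominates. Up to constants, this covers the whole range in which (1) is smaller than $B$. Outside that range, we have not shown that the factor $\ln(1/\delta)$ in their second term is needed.

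## 4 Conclusion

We have analyzed GESL when its training pairs are selected by ranking the sample. Bounding the total influence of a sample, instead of the worst-case influence of one example, removes the number of landmarks from the generalization bound. Table 1 summarizes the rates.

| Result | Quantity bounded | Order |
|---|---|---|
| Bellet (2012) | gap to $R$ (fails for Levenshtein pairing) | $(B+\Lambda)\sqrt{np}/n_{\mathcal L}$ |
| Theorem 3 | gap to $\bar R$ (equal to $R$ for fixed pairings) | $B\sqrt{p/n_{\mathcal L}}+\Lambda p/n_{\mathcal L}$ |
| Optimal uniform stability | gap to $R^{land}_{\mathcal T}$ | $B\sqrt{p/n}+(B+\Lambda)p/n_{\mathcal L}$ |
| Theorem 2 | gap to $R^{land}_{\mathcal T}$ | $B\sqrt{p/n}+\Lambda p/n$ |
| Theorem 4 | excess regularized landmark risk | $\Lambda p/n$ |

*Table 1: Rates for a bounded number of lists, with $\Lambda=k^2/\beta$ and $p$ of order $\ln(1/\delta)$.*

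Two extensions are left open. Our scores are chosen in advance, which excludes methods that select new pairs with the metric being learned. It would also be useful to handle unregularized parameters, such as thresholds learned together with the edit costs.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Let the strings $\mathtt a$ and $\mathtt{aaa}$ have label $+1$ and probability $1/4$ each. Let $\mathtt{aa}$ have label $-1$ and probability $1/2$. With probability tending to 1, each string occurs more than $L=n/8$ times. Every same-class training pair then consists of identical strings, and every other training pair differs by one insertion or deletion.

Unit insertion and deletion costs, zero other costs and $(B_1,B_2)=(1,0)$ give zero empirical risk and objective value $2\beta$. Hence $R_{\mathcal T}(C_{\mathcal T})\le1/32$, whether the thresholds are learned or fixed at $(1,0)$.

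Write $\ell(x,x')$ for the loss at the solution. The pairs $(\mathtt a,\mathtt a)$ and $(\mathtt a,\mathtt{aa})$ each make up at least $1/16$ of the training pairs, so $\ell(\mathtt a,\mathtt a)+\ell(\mathtt a,\mathtt{aa})\le1/2$. Since $e_C(\mathtt a,\mathtt{aaa})=2e_C(\mathtt a,\mathtt{aa})-e_C(\mathtt a,\mathtt a)$,

$$\ell(\mathtt a,\mathtt{aaa})\ge2(B_1-B_2)-2\ell(\mathtt a,\mathtt{aa})-\ell(\mathtt a,\mathtt a)\ge1.$$

This pair has probability $1/16$, so $R(C_{\mathcal T})\ge1/16$. ∎

### A.2 Proof of Lemma 1

We couple all the densities by exponential races, a standard device (see, e.g., Li and El Gamal, 2018). For $i\in H$ and $t\ge1$, draw independent candidates $\zeta_{i,t}\sim P$ and independent standard exponential variables $E_{i,t}$. Fix $M\ge2$. Each $\tau\in[M]^H$ selects a sample $S^\tau=(\zeta_{i,\tau_i})_{i\in H}$. Define its clocks and margins by

$$X^\tau_{i,t}=\frac{E_{i,t}}{u_i(\zeta_{i,t};S^\tau)},\qquad m_i^\tau=\min_{t\in[M]\setminus\{\tau_i\}}\ln\frac{X^\tau_{i,t}}{X^\tau_{i,\tau_i}}.$$

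Call $\tau$ *isolated* if $\max_{i\in D}m_i^\tau>4b_{S^\tau}(D)$ for every nonempty $D\subseteq H$.

*At most one $\tau$ is isolated.* Suppose that $\tau\ne\tau'$ are both isolated. Taking singletons shows that all their margins are positive. Let $D=\{i:\tau_i\ne\tau_i'\}$, and assume by symmetry that $b_{S^\tau}(D)\ge b_{S^{\tau'}}(D)$. For $i\in D$, take $t=\tau_i'$ in $m_i^\tau$ and $t=\tau_i$ in $m_i^{\tau'}$. The exponential variables cancel, and

$$m_i^\tau\le m_i^\tau+m_i^{\tau'}\le\ln\frac{u_i(\zeta_{i,\tau_i};S^\tau)}{u_i(\zeta_{i,\tau_i};S^{\tau'})}+\ln\frac{u_i(\zeta_{i,\tau'_i};S^{\tau'})}{u_i(\zeta_{i,\tau'_i};S^\tau)}\le4b_{S^\tau}(D).$$

This holds for every $i\in D$, which contradicts the isolation of $\tau$.

*Probability of isolation.* Fix $\tau$ and condition on the candidates. The weight $b=b_{S^\tau}$ is then fixed, and the margins are independent. Put

$$\pi_i^\tau=\frac{u_i(\zeta_{i,\tau_i};S^\tau)}{\sum_{t\le M}u_i(\zeta_{i,t};S^\tau)}.$$

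Comparing two independent exponential variables gives, for $x\ge0$,

$$\Pr[m_i^\tau>x]=\frac{\pi_i^\tau}{\pi_i^\tau+e^x(1-\pi_i^\tau)}\ge\pi_i^\tau(1-x).$$

All margins are therefore positive with probability $\prod_i\pi_i^\tau$. Given this event, they remain independent and each stochastically dominates a uniform variable on $[0,1]$. We may thus couple them with independent uniform variables $U_i\le m_i^\tau$.

If $\tau$ is not isolated, some nonempty $D$ has $\max_{i\in D}U_i\le4b(D)$. At $x=\max_{i\in D}U_i$, the process

$$Y_x=\frac1x\sum_{j\in H}b(j)\,\mathbf 1[U_j\le x]$$

is then at least $1/4$. As $x$ decreases from 1 to 0, $Y_x$ is a nonnegative martingale started at $b(H)$. By Doob's maximal inequality, it reaches $1/4$ with probability at most $4b(H)$. This is a weighted form of the inequality of Daniels (1945). Consequently,

$$\Pr[\tau\text{ is isolated}\mid\zeta]\ge[1-4b_{S^\tau}(H)]_+\prod_{i\in H}\pi_i^\tau.$$

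*Conclusion.* The events of isolation are disjoint, so these probabilities sum to at most 1. By symmetry, the $M^{|H|}$ lower bounds have the same expectation. With $S=(\zeta_{i,1})_{i\in H}$, we obtain

$$\mathbb E\Big[[1-4b_S(H)]_+\prod_{i\in H}\frac{u_i(\zeta_{i,1};S)}{M^{-1}\sum_{t\le M}u_i(\zeta_{i,t};S)}\Big]\le1.$$

Given $S$, each denominator tends to 1 almost surely as $M\to\infty$, by the law of large numbers. Fatou's lemma completes the proof. ∎

### A.3 Proof of Lemma 2

Put $\omega=[1-4b(H)]_+\in[0,1]$ and $X=\sum_{i\in H}\sum_{j\in H\setminus\{i\}}a_{ij}$. Since $t\mapsto\ln(1+t/2)$ is 1-Lipschitz on $[-1,1]$,

$$\prod_{i\in H}(1+G_{i,H}/2)\ge e^{-X}\prod_{i\in H}(1+G_i/2).$$

Let $\tilde{\mathbb E}$ denote expectation when $H$ contains each $i$ independently with probability

$$\rho_i=\frac{\rho(1+G_i/2)}{1+\rho G_i/2}\le\frac{3\rho}2.$$

Since $1-\rho_i=(1-\rho)/(1+\rho G_i/2)$, the expectation in the lemma is at least

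$$\prod_{i=1}^n(1+\rho G_i/2)\cdot\tilde{\mathbb E}[\omega e^{-X}].$$

The inequality $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$ bounds the product from below by $\exp\big(\frac\rho2\sum_iG_i-n\rho^2/4\big)$. Furthermore,

$$\tilde{\mathbb E}[\omega]\ge1-6\rho\,b([n])\ge\frac12,\qquad\tilde{\mathbb E}[\omega X]\le\sum_{i\ne j}a_{ij}\rho_i\rho_j\le\frac92n\rho^2.$$

Jensen's inequality, under the distribution reweighted by $\omega$, gives

$$\tilde{\mathbb E}[\omega e^{-X}]\ge\tilde{\mathbb E}[\omega]\exp\Big(-\frac{\tilde{\mathbb E}[\omega X]}{\tilde{\mathbb E}[\omega]}\Big)\ge\frac12e^{-9n\rho^2}.$$

Multiplying the two lower bounds proves the lemma. ∎

### A.4 Proof of Proposition 2

Take all scores equal to 0, so that each example is paired with the first $n_{\mathcal L}$ other examples. For claims 1 and 3, let the loss depend only on the first example of a pair, and put $N=n$. For claim 2, let it depend only on the second, and put $N=n_{\mathcal L}$. In each case the relevant true risk is $\mathbb E_z[\ell(C,z)]$. The empirical risk is $\sum_j\pi_j\ell(C,z_j)$, for a fixed probability vector with $\pi_1=\dots=\pi_N\ge1/(2N)$.

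Let the labels be uniform signs. The standard lower bound on binomial tails provides absolute constants $c',\delta_0>0$ such that, for $\delta\le\delta_0$,

$$\Pr\Big[\frac1N\sum_{j\le N}y_j\le-c'\min\{1,\sqrt{p/N}\}\Big]\ge2\delta.\tag{9}$$

First take $\ell=By/2$. The gap is $-\frac B2\sum_j\pi_jy_j$, and the terms with $j>N$ form an independent symmetric variable. By (9), the gap is at least $\frac{c'B}4\min\{1,\sqrt{p/N}\}$ with probability at least $\delta$.

Next take $x$ uniform on $[m]$, $\mathcal C=[0,B/k]^m$ and $\ell=-kC_x$. The solution is

$$(C_{\mathcal T})_x=\min\Big\{\frac Bk,\ \frac k{2\beta}\sum_{j:x_j=x}\pi_j\Big\}.$$

Its empirical risk is at most $-\frac12\min\{B,\Lambda/(4N)\}$, and its true risk is at least $-Bn/m$. For large $m$, the gap is therefore always at least $\frac14\min\{B,\Lambda/(4N)\}$. The better of these two examples proves claims 1 and 2.

For claim 3, take $\mathcal C=\mathbb R$ and $\ell=kCy$. Then $F^{land}_{\mathcal T}(C)=\beta C^2$ and $C_{\mathcal T}=-k\bar y/(2\beta)$, where $\bar y$ is the mean label. The excess risk equals $\Lambda\bar y^2/4$, and (9) gives the claim. ∎

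## References

- E. Bax, L. Weng and X. Tian (2014). Speculate-correct error bounds for k-nearest neighbor classifiers. arXiv:1410.2500.
- A. Bellet (2012). *Supervised Metric Learning with Generalization Guarantees.* PhD thesis. arXiv:1307.4514.
- A. Bellet, A. Habrard and M. Sebban (2012). Good edit similarity learning by loss minimization. *Machine Learning* 89.
- O. Bousquet and A. Elisseeff (2002). Stability and generalization. *JMLR* 2.
- O. Bousquet, Y. Klochkov and N. Zhivotovskiy (2020). Sharper bounds for uniformly stable algorithms. *COLT*.
- Q. Cao, Z.-C. Guo and Y. Ying (2016). Generalization bounds for metric and similarity learning. *Machine Learning* 102.
- S. Clémençon, I. Colin and A. Bellet (2016). Scaling-up empirical risk minimization: optimization of incomplete U-statistics. *JMLR* 17.
- H. E. Daniels (1945). The statistical theory of the strength of bundles of threads. I. *Proc. Royal Society A* 183.
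- L. Davy, S. Clémençon and C. Laclau (2026). Doing well with less! On sampling techniques for empirical pairwise loss estimation/minimization. arXiv:2606.02345.
- L. Devroye and T. Wagner (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Information Theory* 25.
- V. Feldman and J. Vondrák (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*.
- R. Jin, S. Wang and Y. Zhou (2009). Regularized distance metric learning: theory and algorithm. *NIPS*.
- Y. Klochkov and N. Zhivotovskiy (2021). Stability and deviation optimal risk bounds with convergence rate O(1/n). *NeurIPS*.
- Y. Lei, A. Ledent and M. Kloft (2020). Sharper generalization bounds for pairwise learning. *NeurIPS*.
- C. T. Li and A. El Gamal (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Information Theory* 64.
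- T. Nguyen-Cung and B. T. Nguyen (2026a). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.
- T. Nguyen-Cung and B. T. Nguyen (2026b). Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677.
- W. Rogers and T. Wagner (1978). A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics* 6.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan (2009). Stochastic convex optimization. *COLT*.
- M. Talagrand (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.
- K. Weinberger and L. Saul (2009). Distance metric learning for large margin nearest neighbor classification. *JMLR* 10.
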